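# THE CRITICAL NORM FOR SAMPLED LOGIT RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logit responses converge to a unique fixed point whenever the temperature-scaled, projected payoff matrix has spectral norm below 2. This recent theorem assumes that agents respond to one another's mixed strategies. We extend it to agents who see only the actions that were played, and we determine how its constant changes. If the action of any single agent moves the joint payoff vector with gain at most $\kappa$, the critical norm is
$$2-\frac{\kappa^4}{72}+O(\kappa^5).$$
Below this value, both the expected play and the law of play forget the initial state geometrically. The rate is independent of the numbers of agents and actions, and no symmetry or sign condition is needed. Just above this value, we construct two-action games that remember their initial state for an exponentially long time, although their response map is a contraction. The deterministic theorem is recovered in the limit of large samples.

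## 1 INTRODUCTION

Agents who learn together react to one another, and entropy regularization is a standard way to damp these reactions. For affine payoffs, *Sharp Norm Conditions for Logit Fixed Points* (Anonymous, 2027) identifies how much damping is enough. Let $A$ be the payoff matrix, scaled by inverse temperature and projected onto the tangent space of the simplices. The main theorem of that paper, with its extension to several populations, shows that the logit response contracts with factor $q=\|A\|/2$. The constant in the resulting condition $\|A\|<2$ is optimal.

That theorem describes agents who observe probabilities. In actual play, each agent draws an action and the others respond to the draw. The paper notes that the iterates then stay at vertices and cannot approach the fixed point, and it bounds their mean-square distance from it. Such a bound does not say whether play forgets its starting point. The usual coupling arguments for forgetting take absolute values of interactions, and so lose the cancellations that make the spectral condition useful. This leaves a question: *Up to what norm does the convergence theorem hold when agents respond to sampled actions?*

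We answer in terms of the largest norm $\kappa$ of a block column of $A$, which measures the influence of one agent. For fixed $q$, sampled play satisfies the same geometric estimate as deterministic play, with $q^2$ replaced by $q^2+\kappa^4/72+O(\kappa^5)$. The estimate holds for expected play and also in total variation. Sampling therefore costs nothing at the first three orders in $\kappa$.

At fourth order the cost is real. For every small $\kappa>0$, we construct games of norm at most $2-\kappa^4/72+O(\kappa^6)$ that mix exponentially slowly. Thus the constant 2 fails at every positive level of influence, and both the exponent 4 and the coefficient $1/72$ are exact.

The proof rests on a second-order strengthening of the softmax Lipschitz bound. Whenever a response is curved, it loses a definite amount of sensitivity, and this loss pays for almost all of the effect of sampling.

## 2 RELATED WORK

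**Logit fixed points.** The closest work is Anonymous (2027); see also T. Wang (2026). We take the model and the tangent projection from there. Its contraction bound uses the softmax Lipschitz constant $1/2$ (Nair, 2026), which Lemma 3 refines in the Euclidean case.

**Stochastic logit dynamics.** Blume (1993) studied logit revision by individual players. Auletta et al. (2012) consider simultaneous revision, and their mixing bound for general games is exponential in a payoff-range parameter. Jonasson (2026) gives mixing asymptotics for a class of mean-field chains. Our bounds are uniform over interaction networks and action sets.

**Mixing at high temperature.** Dobrushin-type conditions use nonnegative influence matrices (Hayes, 2006; Dyer et al., 2009). Feng et al. (2026) treat restricted Boltzmann machines with positive weights. Spectral conditions that retain signs are known for symmetric Ising interactions (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022; S. Wang, 2026). Those arguments use an explicit Gibbs measure. Our chain is generally nonreversible, and we have no formula for its stationary law.

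**Proof techniques.** Propagating a gradient-type quantity through a Markov operator is the method of Bakry & Émery (1985). Our quadratic form is modeled on the Gaussian inequality $2\operatorname{Var}f\le\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2$ (see Goldstein et al., 2017). We also use the Hoeffding decomposition, the inequality of Efron & Stein (1981), and a corrected integration by parts in the spirit of Barbour (1986).

## 3 THEORY

Theorem 1 gives convergence, and Theorem 2 shows that its correction term is optimal. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.1 A SHARP CONDITION FOR CONVERGENCE OF SAMPLED PLAY

There are $m$ players, each with a finite set of at least two actions. Let $\mathcal X=\Delta_1\times\dots\times\Delta_m\subset\mathbb R^d$ be the set of mixed profiles and $\Omega$ its set of vertices. Let $\sigma$ be blockwise softmax. Given a payoff matrix $W$, blockwise inverse temperatures $B_\beta$ and the block tangent projection $\Pi$, put $A=B_\beta\Pi W\Pi$. After constants are absorbed into the bias $b$, the logit response on $\mathcal X$ is
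$$F(x)=\sigma(Ax+b).$$

Let $\nu_z$ be the product law on $\Omega$ with marginals $\sigma(z_i)$. *Sampled play* is the Markov chain $(X^t)$ with kernel
$$P(x,\cdot)=\nu_{Ax+b}.$$
Its initial state may be any point of $\mathcal X$. All transitions are positive, so it has a unique stationary law $\pi$. Let $t_{\rm mix}$ be the first time at which $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le1/4$ for all $x$.

Write $A_k$ for the block column of player $k$, and define the *influence* by
$$\kappa(A)=\max_k\|A_k\|.$$
Small influence does not require small rows: a player may react strongly to the others in aggregate.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<q\le1$ and $0<\kappa\le cq^2$. Suppose $\|A\|\le2q$ and $\kappa(A)\le\kappa$, and set*
$$\rho^2=q^2+\frac{\kappa^4}{72}+\frac{C\kappa^5}{q^2}.$$
*For every bias $b$, all $x,y\in\mathcal X$ and all $t\ge1$,*
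$$|\mathbb E_xX^t-\mathbb E_yX^t|\le\rho^t|x-y|,\qquad \|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}\le\rho^t|x-y|.\tag{1}$$
*If $\rho<1$, then*
$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\sqrt{2m}\,\rho^t,\qquad\|\operatorname{Cov}_\pi(X)\|\le\frac1{2(1-\rho^2)}.\tag{2}$$

**Theorem 2.** *For every sufficiently small $\kappa>0$ there is $\gamma>0$ such that, for all large even $m$, some polymatrix game with $m$ two-action players satisfies*
$$\kappa(A)\le\kappa,\qquad\|A\|\le2-\frac{\kappa^4}{72}+C\kappa^6,\qquad t_{\rm mix}\ge e^{\gamma m}.$$

Let $L(\kappa)$ be the supremum of those $L$ for which $t_{\rm mix}/\log(2m)$ is bounded over all systems with $\|A\|\le L$ and $\kappa(A)\le\kappa$. The two theorems give
$$\boxed{L(\kappa)=2-\frac{\kappa^4}{72}+O(\kappa^5).}\tag{3}$$
The same expansion holds if logarithmic mixing is replaced by polynomial mixing in the definition.

**A second-order softmax bound.** For $f:\Omega\to\mathbb R$, let $g(z)=\nu_zf$ be its expectation under $\nu_z$. Then $\nabla g(z)=\operatorname{Cov}(Y,f(Y))$ for $Y\sim\nu_z$. Split the variance of $f$ into two quadratic forms,
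$$U_z(f)=2|\nabla g(z)|^2,\qquad S_z(f)=\operatorname{Var}_{\nu_z}f-U_z(f).$$
The known bound $\|\Sigma(p)\|\le1/2$ for $\Sigma(p)=\operatorname{Diag}(p)-pp^\top$ says that the *slack* $S_z$ is nonnegative. In fact the slack controls the whole Hessian.

**Lemma 3.** *For all $f$ and $z$, $\ \|\nabla^2g(z)\|_F^2\le S_z(f)$.*

For a linear function, with $\Sigma=\operatorname{Cov}_{\nu_z}(Y)$, we also have
$$(U_z+2S_z)(\langle v,\cdot\rangle)=2v^\top(\Sigma-\Sigma^2)v\le\tfrac12|v|^2.\tag{4}$$

**Global convergence.** The main estimate follows both forms through one round of play.

**Proposition 4.** *There are absolute constants $c,C_0>0$ such that the following holds when $\|A\|\le2q\le2$, $\kappa(A)\le\kappa$ and $0<\kappa\le c$. Fix $f$ and $z_0$, let $X\sim\nu_{z_0}$ and $Z=AX+b$, and put*
$$U=\mathbb E\,U_Z(f),\quad S=\mathbb E\,S_Z(f),\quad U'=U_{z_0}(Pf),\quad S'=S_{z_0}(Pf).$$
*Then*
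$$U'+(2-C_0\kappa)S'\le q^2U+C_0\kappa S+\left(\tfrac13+C_0\kappa\right)\kappa^2\sqrt{U'S}.\tag{5}$$

Appendix A proves Lemma 3 and Proposition 4.

*Proof of Theorem 1.* Put $\lambda=2-C_0\kappa$. For small $c$ we have $\lambda\in[1,2]$ and $q^2\lambda-C_0\kappa\ge q^2$. By the arithmetic–geometric mean inequality, the last term of (5) is at most $(q^2\lambda-C_0\kappa)S+\eta U'$, where
$$\eta=\frac{(1/3+C_0\kappa)^2\kappa^4}{4(q^2\lambda-C_0\kappa)}=\frac{\kappa^4}{72q^2}\bigl(1+O(\kappa/q^2)\bigr).$$
Hence $(1-\eta)(U'+\lambda S')\le q^2(U+\lambda S)$, and $q^2/(1-\eta)\le\rho^2$. Define a seminorm by $[f]^2=\sup_z(U_z+\lambda S_z)(f)$. We have shown that
$$[Pf]\le\rho[f].$$

Now $P^tf(x)=\nu_{Ax+b}(P^{t-1}f)$, and $|\nabla_z\nu_zh|\le[h]/\sqrt2$ for every $h$. Therefore
$$|P^tf(x)-P^tf(y)|\le\sqrt2\,q\rho^{t-1}[f]\,|x-y|.$$
If $f=\langle v,\cdot\rangle$ with $|v|=1$, then $[f]^2\le1/2$ by (4). If $0\le f\le1$, then $[f]^2\le2\sup_z\operatorname{Var}_{\nu_z}f\le1/2$. These two cases prove (1).

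Averaging over $y\sim\pi$ gives the first bound in (2). For the second, iterate the law of total variance:
$$\operatorname{Var}_\pi f=\sum_{t\ge0}\mathbb E_{X\sim\pi}\operatorname{Var}_{\nu_{AX+b}}(P^tf)\le\frac{[f]^2}{1-\rho^2},$$
and take $f$ linear. □

### 3.2 A TWO-ACTION EXAMPLE

The example has two groups that respond to a common average. Each member of the second group also responds to the deviation of one member of the first group from that group's average. Under deterministic responses these deviations vanish after one step. Under sampled play their skewness carries information about the average and adds to the feedback.

*Proof of Theorem 2.* Encode actions by signs $s_i=\pm1$. Take $b=0$ and $A=J\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The next sign of player $i$ then has mean $\tanh((Js)_i)$. Moreover $\|A\|=2\|J\|$, and $\kappa(A)$ is twice the largest column norm of $J$.

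Let $m=2n$ and $a=\kappa/2-\kappa^3$. Let $\theta=(\theta_1,\theta_2)$ be the positive unit vector with $\theta_2=a/3$. With $R=\mathbf1\mathbf1^\top/n$ and a number $q$ near 1 chosen below, set
$$J=q\,\theta\theta^\top\otimes R+a\begin{pmatrix}0&0\\1&0\end{pmatrix}\otimes(I-R).$$
Since $R$ and $I-R$ are complementary orthogonal projections, $\|J\|=\max\{q,a\}=q$. Each squared column norm is at most $a^2+q^2/n$, so $\kappa(A)\le\kappa$ for large $n$.

Let $u,v$ be the average signs of the two groups, and put $y=q(\theta_1u+\theta_2v)$. Every member of the first group has field $\theta_1y$. Member $j$ of the second group has field $\theta_2y+a(s_j-u)$, where $s_j$ is the sign of member $j$ of the first. So the conditional mean of the next value of $(y,u)$ is exactly
$$T(y,u)=\bigl(qG(y,u),\ \tanh(\theta_1y)\bigr),$$
where
$$G(y,u)=\theta_1\tanh(\theta_1y)+\theta_2\sum_\pm\frac{1\pm u}2\tanh\bigl(\theta_2y+a(\pm1-u)\bigr).$$
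At the origin,
$$\partial_yG=1-\theta_2^2\tanh^2a>0,\qquad\partial_uG=\theta_2(\tanh a-a\operatorname{sech}^2a)>0.$$
The function $\Phi(y)=G(y,\tanh(\theta_1y))$ is odd, and
$$\Phi'(0)=1-\frac{a^4}9+\frac{2a^4}9+O(a^6),\qquad\Phi'''(0)=-2+O(a)<0.$$

We can therefore choose $0<y_1<y_2$ so small that $G$ increases in both arguments on $[0,y_2]^2$, and then choose $q$ with
$$\Phi'(0)-a^6<\frac{\Phi(y_2)}{y_2}<\frac1q<\frac{\Phi(y_1)}{y_1}<\Phi'(0).$$
This gives $2q=2-2a^4/9+O(a^6)=2-\kappa^4/72+O(\kappa^6)$.

Consider the rectangle
$$K=[y_1,y_2]\times[\tanh(\theta_1y_1)-\epsilon,\ \tanh(\theta_1y_2)+\epsilon].$$
When $\epsilon=0$, monotonicity gives $qG(K)\subset[q\Phi(y_1),q\Phi(y_2)]\subset(y_1,y_2)$. By continuity, $T$ maps $K$ into its interior for some $\epsilon>0$. None of these choices depends on $n$.

Now set the diagonal of $J$ to zero, which makes the system a polymatrix game. This changes $\|J\|$ and each field by at most $1/n$, and it increases no column norm. The new signs are conditionally independent. By Hoeffding's inequality, for large $n$ a step from a profile with $(y,u)\in K$ leaves $K$ with probability at most $4e^{-\gamma'n}$, where $\gamma'>0$ depends only on $\kappa$.

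By symmetry the same holds for the disjoint rectangle $-K$. Both rectangles are attained by pure profiles when $n$ is large. The laws of chains started in $K$ and in $-K$ are thus at total variation distance at least $1-8te^{-\gamma'n}$ at time $t$. This proves the lower bound on $t_{\rm mix}$. □

### 3.3 BATCHES OF SAMPLES

Suppose that each block of $X^{t+1}$ is the empirical distribution of $M$ independent draws from the corresponding block of $F(X^t)$, independently across blocks. This is the sampled update of Anonymous (2027) with step size one.

**Corollary 5.** *Let $q=\|A\|/2\in(0,1]$ and $M\ge C/q^2$, with no assumption on influence. Put*
$$\rho_M^2=q^2+\frac{2q^4}{9M^2}+\frac C{M^{5/2}}.$$
*Then $|\mathbb E_xX^t-\mathbb E_yX^t|\le\rho_M^t|x-y|$ for $t\ge1$. If $\rho_M<1$, the law of $X^t$ is within $\sqrt{2mM}\,\rho_M^t$ of stationarity in total variation.*

*Proof.* Treat each draw as a player. The enlarged matrix is $A\otimes M^{-1}\mathbf1\mathbf1^\top$, which has norm $2q$ and influence at most $2q/\sqrt M$. Apply Theorem 1 from $x\otimes\mathbf1$ and $y\otimes\mathbf1$. Both sides of the bound on means scale by $\sqrt M$, and averaging the draws cannot increase total variation. □

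As $M\to\infty$ we have $\rho_M\to q$ and $\mathbb E_xX^t\to F^t(x)$, which recovers the deterministic contraction theorem. For $1/2\le q<1$, a batch of size $C(1-q)^{-1/2}$ already gives geometric convergence, whatever the number of populations. In the Hadamard family of Anonymous (2027, Proposition B.3), a fixed batch size therefore suffices, while the Dobrushin-type bound grows like $\sqrt m$.

## 4 CONCLUSION

The spectral convergence theorem for logit responses extends from mixed strategies to realized actions, with a dimension-free rate. Its constant moves from 2 to $2-\kappa^4/72+O(\kappa^5)$, and two-action games attain this shift.

**Limitations and future work.** Equation (3) is an expansion for small influence. We have not computed the absolute constants, nor $L(\kappa)$ for large $\kappa$. The correction is optimal over all systems of a given influence, but we do not claim that Corollary 5 is optimal within the smaller class of batch systems. Our proofs cover affine payoffs and simultaneous updates.

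## A PROOFS OF THE MAIN RESULTS

Under a product law, write $f=\sum_If_I$ for the orthogonal Hoeffding decomposition. The term $f_I$ depends only on the players in $I$ and is centered in each of them. For a random vector, $\operatorname{Var}V$ means $\mathbb E|V-\mathbb EV|^2$.

### A.1 Softmax geometry

*Proof of Lemma 3.* First take one player. Put $p=\sigma(z)$ and $w=\nabla g(z)$, so that $w_u=p_u(f(e_u)-\nu_zf)$. Then
$$\sum_uw_u=0,\qquad\operatorname{Var}f=\sum_u\frac{w_u^2}{p_u},\qquad\nabla^2g=\operatorname{Diag}(w)-wp^\top-pw^\top.$$
With $B=\sum_uw_u^2(1-2p_u)^2/p_u$, expansion gives
$$S_z(f)-\|\nabla^2g\|_F^2=B-2\langle w,p\rangle^2-(2|p|^2-1)|w|^2.$$
By Cauchy–Schwarz, $2\langle w,p\rangle^2=\frac12\bigl(\sum_uw_u(1-2p_u)\bigr)^2\le B/2$.

If $\max_up_u\le1/2$, then $2|p|^2\le1$ and we are done. Otherwise put $s=2\max_up_u-1$. Then $2|p|^2-1\le s^2$, and $|1-2p_u|\ge s$ for every $u$. Hence $B/2\ge s^2\operatorname{Var}f/2\ge s^2|w|^2$, as required.

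For several players, $\nabla^2g=\mathbb E[(f-\nu_zf)\bar Y\bar Y^\top]$ with $\bar Y=Y-\mathbb EY$. Block $i$ of the gradient and block $(i,i)$ of the Hessian depend only on $f_{\{i\}}$, so the one-player case applies to them. For $i\ne j$, block $(i,j)$ is $\mathbb E[f_{\{i,j\}}\bar Y_i\bar Y_j^\top]$. Its squared Frobenius norm is at most $\frac14\mathbb Ef_{\{i,j\}}^2$, because $\bar Y_i\otimes\bar Y_j$ has covariance of norm at most $1/4$. Summing over blocks completes the proof. □

The quantity $\delta(p)=1-4\max_{u\ne v}p_up_v\in[0,1]$ measures how far $p$ is from a fair choice between two actions.

**Lemma A.1.** *For every positive probability vector $p$,*
$$\|\Sigma(p)\|\le\frac12-\frac{\delta(p)}{72},\qquad\sum_{u<v}p_up_v\min\Bigl\{1,\log^2\frac{p_u}{p_v}\Bigr\}\le\delta(p).\tag{6}$$

*Proof.* Order $p$ decreasingly and put $\epsilon=1-p_1-p_2$. Then $\delta\ge\epsilon+(p_1-p_2)^2$. The products $p_up_v$ over pairs other than $\{1,2\}$ sum to at most $\epsilon$. The logarithmic mean dominates the geometric mean, so $p_1p_2\log^2(p_1/p_2)\le(p_1-p_2)^2$. This proves the second bound.

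For the first, write $\Sigma(p)=\operatorname{Diag}(p_u(1-p_u))-N$ and $\ell=-\lambda_{\min}(N)$, so that $\|\Sigma(p)\|\le1/4+\ell$. The matrix $N$ is nonnegative with zero trace, so $\lambda_{\max}(N)\ge\ell\ge0$ by Perron–Frobenius. Thus
$$\ell^2\le\tfrac12\|N\|_F^2=\sum_{u<v}p_u^2p_v^2.$$
This sum is at most $(p_1p_2)^2+\epsilon^2$. It is also at most $p_1p_2(1-|p|^2)/2\le p_1p_2(1-2p_1p_2)/2$. Consequently
$$16\ell^2\le\min\{1-2\delta+17\delta^2,\ 1-\delta^2\}\le1-\delta/9,$$
where the last step averages the two bounds with weights $1/18$ and $17/18$. Hence $\ell\le1/4-\delta/72$. □

Put $V=\nabla g(z)$ and $f^\circ=f-2\langle V,\cdot\rangle$. Expanding the variance of $f^\circ$ and using (6) gives
$$S_z(f)=\operatorname{Var}_{\nu_z}f^\circ+2V^\top(I-2\Sigma)V\ge\operatorname{Var}_{\nu_z}f^\circ+\frac1{18}\sum_i\delta(\sigma(z_i))|V_i|^2.\tag{7}$$

### A.2 The slack controls nonlinearity

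Write $\partial_a$ for the derivative in direction $a$.

**Lemma A.2.** *There is an absolute $r>0$ such that $g$ extends holomorphically to a neighborhood of the closed complex ball of radius $r$ about any real $z$. If the real matrix with columns $a_1,\dots,a_m$ has norm at most 3, then, with $V=\nabla g(z)$,*
$$\sum_k\sup_{\xi\in\mathbb C^d,\,|\xi|\le r}|\partial_{a_k}g(z+\xi)-\partial_{a_k}g(z)|^2\le CS_z(f)+C\sum_i\omega_i|V_i|^2.$$
*Here $a_{ki}$ is block $i$ of $a_k$, and $\omega_i=\sum_ka_{ki}^\top\Sigma(\sigma(z_i))a_{ki}\le9$.*

*Proof.* The bound $\omega_i\le9$ follows from $\operatorname{tr}\Sigma(p)\le1$. Let $Y\sim\nu_z$. Then
$$g(z+\xi)=\mathbb E\Bigl[f\prod_i(1+\ell_i(\xi))\Bigr],\qquad1+\ell_i(\xi)=\frac{e^{\xi_i^\top Y_i}}{\mathbb Ee^{\xi_i^\top Y_i}}.$$
For small $r$ the denominators do not vanish, $\mathbb E\ell_i=0$, and $|\ell_i(\xi)|\le C|\xi_i|$.

Fix any points $\xi_1,\dots,\xi_m$ with $|\xi_k|\le r$. Put $\alpha_{ik}=a_{ki}^\top\bar Y_i$ and $s_{ik}=\|\alpha_{ik}\|_{L^2}$, so that $\sum_ks_{ik}^2=\omega_i$. At $\xi_k$,
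$$\partial_{a_k}\ell_i=(1+\ell_i)\bigl(\alpha_{ik}-\mathbb E[\ell_i\alpha_{ik}]\bigr),\qquad\|\partial_{a_k}\ell_i-\alpha_{ik}\|_{L^2}\le C|\xi_{ki}|s_{ik}.\tag{8}$$
We treat the two parts of $f=2\langle V,\cdot\rangle+f^\circ$ separately.

For the linear part, (8) bounds the $k$th difference by
$$C\sum_i|V_i||\xi_{ki}|s_{ik}\le C\Bigl(\sum_i|V_i|^2s_{ik}^2\Bigr)^{1/2}.$$
Squaring and summing gives the second term in the lemma.

For $f^\circ$, let $\mathcal H$ be the orthogonal sum over $i$ of the spaces of centered complex functions of $Y_i$. Define $\ell^k=(\ell_i(\xi_k))_i$ and $d^k=(\partial_{a_k}\ell_i(\xi_k))_i$ in $\mathcal H$. For small $r$, $\|\ell^k\|\le1$. By (8) and Cauchy–Schwarz, every $u\in\mathbb C^m$ satisfies
$$\Bigl\|\sum_ku_kd^k\Bigr\|^2\le9|u|^2+C\sum_i\omega_i\sum_k|u_k|^2|\xi_{ki}|^2\le C|u|^2.$$
So the Gram matrix of $(d^k)_k$ is at most $CI$. The Gram matrix of $\bigl(d^k\otimes(\ell^k)^{\otimes(n-1)}\bigr)_k$ is its entrywise product with a positive semidefinite matrix whose diagonal is at most 1. By the Schur product theorem it too is at most $CI$, uniformly in $n$.

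Define a linear map $\mathsf M_n:\mathcal H^{\otimes n}\to L^2(\nu_z)$ by
$$\mathsf M_n(\phi^1\otimes\dots\otimes\phi^n)=\sum_{i_1,\dots,i_n\text{ distinct}}\phi^1_{i_1}\cdots\phi^n_{i_n}.$$
Different index sets give orthogonal functions and each set has $n!$ orderings, so $\|\mathsf M_n\|^2\le n!$.

Let $D_k$ be $\partial_{a_k}\prod_i(1+\ell_i)$ evaluated at $\xi_k$. It is centered, and its Hoeffding component of order $n$ is $\mathsf M_n\bigl(d^k\otimes(\ell^k)^{\otimes(n-1)}\bigr)/(n-1)!$. Therefore
$$\Bigl\|\sum_ku_kD_k\Bigr\|_{L^2}^2\le C|u|^2\sum_{n\ge1}\frac{n!}{((n-1)!)^2}\le C|u|^2.$$
By duality and (7), $\sum_k|\mathbb E[f^\circ D_k]|^2\le C\operatorname{Var}f^\circ\le CS_z(f)$. The same bound holds with every $\xi_k=0$. Subtracting completes the proof. □

From now on, work in the setting of Proposition 4. Put $\bar X=X-\mathbb EX$ and $a_k=A_k\bar X_k$. Then $|a_k|\le\sqrt2\kappa$, and the matrix with columns $a_k$ has norm at most $2\sqrt2$. Evaluate $V$ and $\omega_i$ at $z=Z$, and put $\delta_i=\delta(\sigma(Z_i))$.

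The next lemma says that a player whose payoffs fluctuate cannot remain evenly split between two actions.

**Lemma A.3.** *For every $i$, $\ \mathbb E\omega_i\le C\,\mathbb E\delta_i$.*

*Proof.* Put $p=\sigma(Z_i)$, $\bar p=\sigma(\mathbb EZ_i)$ and $\bar Z=Z_i-\mathbb EZ_i$. Fix two actions $u<v$ and write
$$D=\log(p_u/p_v)=\mathbb ED+\sum_kD_k,\qquad D_k=(a_{ki})_u-(a_{ki})_v.$$
The $D_k$ are independent and centered, and $\sum_kD_k^2\le16$. Let $w=p_up_v/(\bar p_u\bar p_v)$. Then
$$w^{-1}=\sum_{s,t}\bar p_s\bar p_t\exp(\bar Z_s+\bar Z_t-\bar Z_u-\bar Z_v).$$
This is a convex combination of functions $e^{\langle\lambda,\bar X\rangle}$ with $|\lambda|\le8$. By Jensen's inequality, $w$ is at most the same combination with each $\lambda$ negated.

Fix such a $\lambda$. Hoeffding's lemma gives $\mathbb Ee^{\langle\lambda,\bar X\rangle}\le C$. The law tilted by $e^{\langle\lambda,\bar X\rangle}$ is a product law whose $k$th density differs from 1 by at most $C|\lambda_k|$. Under it, the second moment of $D_k$ is at most $C\mathbb ED_k^2$, and the mean of $D$ moves by at most
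$$C\sum_k|\lambda_k|(\mathbb ED_k^2)^{1/2}\le C(\operatorname{Var}D)^{1/2}.$$
Since the $D_k$ remain bounded and independent, the tilted second and fourth central moments of $D$ are at most $C\operatorname{Var}D$. With $\mu=\mathbb ED^2$, it follows that
$$\mathbb E\Bigl[w\sum_kD_k^2\Bigr]\le C\operatorname{Var}D,\qquad\mathbb E[w^{-1}(D^2+D^4)]\le C(\mu+\mu^2).$$

By Cauchy–Schwarz, $\mu^2\le C(\mu+\mu^2)\,\mathbb E[wD^2/(1+D^2)]$. Since $\operatorname{Var}D\le\min\{\mu,16\}$, we obtain
$$\mathbb E\Bigl[w\sum_kD_k^2\Bigr]\le\frac{C\mu}{1+\mu}\le C\,\mathbb E[w\min\{1,D^2\}].$$
Multiply by $\bar p_u\bar p_v$ and sum over $u<v$. The left side becomes $\mathbb E\omega_i$, because $a^\top\Sigma(p)a=\sum_{u<v}p_up_v(a_u-a_v)^2$. The right side is at most $C\mathbb E\delta_i$ by (6). □

Define
$$\tau_k=\sup_{\xi\in\mathbb C^d,\,|\xi|\le r}|\partial_{a_k}g(Z+\xi)-\partial_{a_k}g(Z)|.$$
We may assume $\sqrt2\kappa\le r/2$. Cauchy's estimates then bound the multilinear operator norms of the derivatives:
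$$\|D^n\partial_{a_k}g(Z+\xi)\|\le C\tau_k\qquad(n=1,2,3,\quad|\xi|\le\sqrt2\kappa).\tag{9}$$

**Lemma A.4.** *For small $\kappa$, $\ \sum_k\mathbb E\tau_k^2\le CS$.*

*Proof.* Call the sum $\mathcal N$; it is finite because $\Omega$ is finite. Since $\omega_i\le9$ and $\delta_i\le1$, Lemma A.3 gives
$$\mathbb E[\omega_i|V_i|^2]\le C\,\mathbb E\delta_i\,|\mathbb EV_i|^2+C\operatorname{Var}V_i\le C\,\mathbb E[\delta_i|V_i|^2]+C\operatorname{Var}V_i.$$
By Lemma A.2 and (7), $\mathcal N\le CS+C\operatorname{Var}V$.

The point $Z-a_k$ does not depend on $X_k$. The Efron–Stein inequality and (9) therefore give
$$\operatorname{Var}V\le\sum_k\mathbb E|\nabla g(Z)-\nabla g(Z-a_k)|^2\le2\sum_k\mathbb E|\nabla^2g(Z)a_k|^2+C\kappa^2\mathcal N.$$
The last sum is at most $8\,\mathbb E\|\nabla^2g(Z)\|_F^2\le8S$ by Lemma 3. Thus $\mathcal N\le CS+C\kappa^2\mathcal N$, and the final term can be absorbed. □

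### A.3 One round of play

*Proof of Proposition 4.* Let $h(x)=g(Ax+b)$, a smooth extension of $Pf$. Write $p_k=\mathbb EX_k$ and $\Sigma_k=\Sigma(p_k)$, and let $\mathbb E_k$ average over $X_k$ alone. Let $V'_k=\mathbb E[\bar X_kh(X)]$, so that $U'=2\sum_k|V_k'|^2$. Define
$$\gamma_k=\mathbb E_k\nabla_kh(X),\qquad\varepsilon_k=h(X)-\mathbb E_kh(X)-\langle\gamma_k,\bar X_k\rangle,$$
$$\zeta_k=\mathbb E[\bar X_k\varepsilon_k],\qquad\psi_k=\mathbb E\bigl[\bar X_k\langle\Sigma_k,\nabla_k^2h(X)\rangle\bigr].$$

**Step 1: the error in integration by parts.** We claim that
$$\mathbb E\varepsilon_k^2\le C\kappa^2\,\mathbb E\tau_k^2,\qquad\bigl|\zeta_k+\tfrac13\psi_k\bigr|\le C\bigl(\kappa\sqrt{\delta(p_k)}+\kappa^3\bigr)(\mathbb E\tau_k^2)^{1/2}.\tag{10}$$

Condition on all players other than $k$. View $h$ as a function on $\Delta_k$ and $\tau_k$ as a function $\tau$ of the action of player $k$. Write $p=p_k$ and $\|\tau\|=\|\tau\|_{L^2(p)}$. By (9), every vertex $e$ and every $y\in\Delta_k$ satisfy
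$$\|D^n\partial_{e-p}h(y)\|\le C\kappa^n\tau(e)\qquad(n=1,2,3).\tag{11}$$

For independent actions $Y^1,\dots,Y^4$ with law $p$, put
$$\Theta=h(Y^1)-h(Y^2)-Dh(Y^3)[Y^1-Y^2],$$
$$K=\tfrac12(Y^1-Y^2)\Bigl(\Theta+\tfrac13D^2h(Y^1)[Y^3-Y^4,Y^3-Y^4]\Bigr).$$
Writing $Y^j-Y^l=(Y^j-p)-(Y^l-p)$ and using (11), we get $|\Theta|+|K|\le C\kappa\sum_j\tau(Y^j)$. The conditional mean of $\Theta$ given $Y^1$ is $\varepsilon_k$ evaluated at $Y^1$. This proves the first bound in (10).

Since $\Theta$ is antisymmetric in $Y^1,Y^2$,
$$\mathbb E_pK=\mathbb E_k[\bar X_k\varepsilon_k]+\tfrac13\mathbb E_k\bigl[\bar X_k\langle\Sigma_k,\nabla_k^2h\rangle\bigr].$$
It therefore suffices to show that $|\mathbb E_pK|\le C(\kappa\sqrt\delta+\kappa^3)\|\tau\|$, where $\delta=\delta(p)$. If $\delta\ge1/2$, the bound on $|K|$ already gives this.

Suppose $\delta<1/2$. The two most likely actions $e_1,e_2$ then each have probability at least $1/8$. Let $p^0=(e_1+e_2)/2$. The density of $p^0$ with respect to $p$ has second moment at most $1/(1-\delta)$. By Cauchy–Schwarz on the four copies,
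$$|\mathbb E_pK-\mathbb E_{p^0}K|\le\bigl((1-\delta)^{-4}-1\bigr)^{1/2}(\mathbb E_p|K|^2)^{1/2}\le C\kappa\sqrt\delta\,\|\tau\|.$$
With $v=(e_1-e_2)/2$ and $\varphi(s)=h(p^0+sv)$, direct evaluation gives
$$\mathbb E_{p^0}K=\frac v2\Bigl(\varphi(1)-\varphi(-1)-\varphi'(1)-\varphi'(-1)+\tfrac13\bigl(\varphi''(1)-\varphi''(-1)\bigr)\Bigr).$$
The bracket vanishes for every cubic polynomial. By Taylor's theorem and (11), its absolute value is at most
$$C\sup_{[-1,1]}|\varphi^{(4)}|\le C\kappa^3\bigl(\tau(e_1)+\tau(e_2)\bigr)\le C\kappa^3\|\tau\|.$$
Averaging over the other players proves (10).

**Step 2: the leading coefficient.** Let $H=\nabla^2g(Z)$. By the chain rule and orthogonality,
$$\psi_k=\mathbb E\bigl[\bar X_k\langle A_k\Sigma_kA_k^\top,H_{\{k\}}\rangle\bigr].$$
Every probability vector satisfies $\sum_up_u^3\ge|p|^4$, so
$$\|\Sigma(p)\|_F^2=|p|^2-2\sum_up_u^3+|p|^4\le|p|^2-|p|^4\le\tfrac14.$$
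Thus $\|A_k\Sigma_kA_k^\top\|_F\le\kappa^2/2$. Using $\|\Sigma_k\|\le1/2$, orthogonality of the $H_{\{k\}}$, and Lemma 3,
$$\sum_k|\psi_k|^2\le\frac{\kappa^4}8\sum_k\mathbb E\|H_{\{k\}}\|_F^2\le\frac{\kappa^4}8\,\mathbb E\|H\|_F^2\le\frac{\kappa^4}8S.$$
Inequality (7), applied to $Pf$ at $z_0$, gives $\sum_k\delta(p_k)|V'_k|^2\le18S'$. Combining these bounds with (10), Lemma A.4 and Cauchy–Schwarz yields
$$4\sum_k\langle V'_k,\zeta_k\rangle\le\left(\tfrac13+C\kappa\right)\kappa^2\sqrt{U'S}+C\kappa\sqrt{S'S}.\tag{12}$$

**Step 3: summing the Hoeffding components.** Let $Q=U_{z_0}+2S_{z_0}$. We use the same letter for a quadratic form and its bilinear form. With $h_{\ge2}=\sum_{|I|\ge2}h_I$,
$$U'+2S'=\sum_kQ(h_{\{k\}})+2\mathbb Eh_{\ge2}^2,\qquad S'=\sum_kS_{z_0}(h_{\{k\}})+\mathbb Eh_{\ge2}^2.$$
By (10) and Lemma A.4, $\sum_k\mathbb E\varepsilon_k^2\le C\kappa^2S$.

Put $\bar\varepsilon_k=\mathbb E[\varepsilon_k\mid X_k]$, so that $h_{\{k\}}=\langle\mathbb E\gamma_k,\bar X_k\rangle+\bar\varepsilon_k$. Nonnegativity of $Q$ and (4) give
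$$\begin{aligned}Q(h_{\{k\}})&\le Q(h_{\{k\}}-\bar\varepsilon_k)+2Q(h_{\{k\}},\bar\varepsilon_k)\\&\le\tfrac12|\mathbb E\gamma_k|^2+4\langle V'_k,\zeta_k\rangle+4S_{z_0}(h_{\{k\}},\bar\varepsilon_k).\end{aligned}$$
Since $0\le S_{z_0}\le\operatorname{Var}$, the last terms sum to at most $C\kappa\sqrt{S'S}$.

For the higher components,
$$\sum_{I\ni k,\ |I|\ge2}h_I=\langle\gamma_k-\mathbb E\gamma_k,\bar X_k\rangle+(\varepsilon_k-\bar\varepsilon_k).$$
Square, take expectations and sum over $k$. Each $I$ is counted at least twice, and $\gamma_k$ is independent of $X_k$. The inequality $(1-\kappa)(s+t)^2\le s^2+t^2/\kappa$ then gives
$$2(1-\kappa)\,\mathbb Eh_{\ge2}^2\le\tfrac12\sum_k\operatorname{Var}\gamma_k+C\kappa S.$$

Finally, by Jensen's inequality,
$$\tfrac12\sum_k\bigl(|\mathbb E\gamma_k|^2+\operatorname{Var}\gamma_k\bigr)\le\tfrac12\mathbb E|A^\top\nabla g(Z)|^2\le q^2U.$$
Adding these estimates and using $\mathbb Eh_{\ge2}^2\le S'$, we obtain
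$$U'+2(1-\kappa)S'\le q^2U+C\kappa S+C\kappa\sqrt{S'S}+4\sum_k\langle V'_k,\zeta_k\rangle.$$
Substituting (12) and using $2\sqrt{S'S}\le S'+S$ proves (5). □
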